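# On noise-induced linear convergence of the proximal stochastic gradient method with constant step-size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence of the stochastic gradient method with a constant step-size $\gamma$ is usually derived from two hypotheses: the objective grows quadratically, and the noise dies out at the solutions. We show that the projected method can converge linearly when both fail, on convex problems where its deterministic counterpart is sublinear. For a bounded solution set, and noise that is non-degenerate along this set, we give a necessary and sufficient condition for linear convergence of the proximal method. For bounded noise, we prove a gap: the rate is either at least of order $\gamma$, or at most $(\lambda_1+o(1))\gamma^2$, where $\lambda_1$ is the first Dirichlet eigenvalue of the solution set. Without quadratic growth, the second alternative holds. The constant $\lambda_1$ is sharp, and every order $\gamma^a$ with $a>2$ occurs on a single problem in $\mathbb R^3$.

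## 1 Introduction

This paper is concerned with the following stochastic convex problem.

**Problem 1.1.** Let $\xi$ be a random vector, and let $K(\cdot,\xi)\colon\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient and measurable in $\xi$. Suppose that $K(0,\xi)$ and $\|\nabla K(0,\xi)\|^2$ are integrable, and set $f=\mathbf E[K(\cdot,\xi)]$. Let $g\colon\mathbb R^d\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. The problem is to
$$\underset{x\in\mathbb R^d}{\text{minimize}}\; F(x)=f(x)+g(x),$$
assuming that the solution set $S$ is non-empty and bounded.

Given iid copies $(\xi_t)_{t\in\mathbb N}$ of $\xi$ and $\gamma\in\left]0,1/L\right]$, the proximal stochastic gradient method is
$$(\forall t\in\mathbb N)\quad x_{t+1}=\operatorname{prox}_{\gamma g}\big(x_t-\gamma\nabla K(x_t,\xi_t)\big).\tag{1.1}$$
The projected method is the case $g=\iota_C$. We say that (1.1) *converges linearly* if there are $A,R>0$ and $\omega\in\left]0,1\right[$ such that
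$$(\forall t\in\mathbb N)\quad \mathbf E[d_S(x_t)^2]\le A\,\omega^t\,d_S(x_0)^2\quad\text{whenever } d_S(x_0)\le R.\tag{1.2}$$

Without noise, linear convergence is equivalent to quadratic growth (*cf.* [11, 13]):
$$(\exists\mu>0)\quad F(x)-\min F\ge\mu\, d_S(x)^2\quad\text{near } S.\tag{QG}$$
With noise, the standard results combine (QG), or a related inequality, with a growth condition such as $\mathbf E\|\nabla K(x,\xi)\|^2\le M\|\nabla f(x)\|^2$; *cf.* [5, 9, 14, 17]. Cevher and Vũ [5] proved that a condition of this type is necessary if each step contracts the mean square distance to *one fixed solution*. Their sufficiency theorem, however, measures the distance to *the set* $S$. For random averaged maps with a common fixed point, an error bound is necessary and sufficient [7].

Neither necessity result covers iterates that approach $S$ and keep moving along it. We therefore ask: *can noise that persists at the solutions be the cause of linear convergence, and how fast can such convergence be?*

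The answer to the first question is yes. Call $\varphi\colon\mathbb R\to\mathbb R$ *flat* if it is convex with 1-Lipschitz derivative, positive away from $0$, and $\varphi(y)=o(y^2)$ as $y\to0$. Let $C$ be the unit disc, let $\xi=\pm1$ be uniform, and set
$$K((u,y),\xi)=\varphi(y)-\xi u,\qquad g=\iota_C.\tag{1.3}$$
Then $S=[-1,1]\times\{0\}$, and both (QG) and the growth condition fail. The projected gradient method is sublinear: if $\varphi(y)=y^4$ near $0$, its squared error from $(0,y_0)\ne0$ is of order $1/t$. Yet, for every flat $\varphi$ and $\gamma\le1$, the stochastic method satisfies (1.2) with $A=7/6$ and $\omega=1-\gamma^2/7$ (Proposition 3.1).

The mechanism is related to the synchronization of reflected Brownian motions by a curved boundary [4]. It also resembles the slow drift that noise creates along a manifold of minimizers [3, 10], although here the drift points towards the minimizers. Geometric convergence *in law* without a common fixed point is studied in [8], and at flat minima in [18]; the limit law there need not be carried by $S$. To our knowledge, the characterization of (1.2) and the rates obtained below are new.

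Section 2 contains the necessary and sufficient condition (Theorem 2.3) and the gap theorem (Theorem 2.7). Section 3 treats three families of instances, which show that the gap theorem is sharp. Section 4 concludes.

**Notations.** We follow [2]. The distance to $S$ is $d_S$, the projection onto $S$ is $P_S$, its normal cone is $N_S$, and its relative interior is $\operatorname{ri}S$. The indicator of $C$ is $\iota_C$. The Moreau envelope $g_\gamma(x)=\min_v\{g(v)+\|v-x\|^2/(2\gamma)\}$ is convex, and its gradient $(\operatorname{Id}-\operatorname{prox}_{\gamma g})/\gamma$ is $1/\gamma$-Lipschitz. We write $\mathbf E_{\xi_t}$ for the expectation given $\xi_0,\dots,\xi_{t-1}$.

## 2 Main results

Let us first normalize the problem. For $s,s'\in S$, the cocoercivity of $\nabla K(\cdot,\xi)$ and the monotonicity of $\partial g$ give
$$\mathbf E\|\nabla K(s,\xi)-\nabla K(s',\xi)\|^2\le L\langle s-s'\mid\nabla f(s)-\nabla f(s')\rangle\le0 .$$
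Hence, outside a null set, $\nabla K(\cdot,\xi)$ is constant on $S$. The *noise* $\eta=\nabla f(s)-\nabla K(s,\xi)$ is centered and does not depend on $s\in S$.

We translate so that $0\in\operatorname{ri}S$, move the linear function $\langle\nabla f(0)\mid\cdot\rangle$ from $K$ to $g$, and adjust additive constants. This does not change (1.1), and it yields
$$K(x,\xi)=h(x,\xi)-\langle\eta\mid x\rangle,\qquad f=\mathbf E[h(\cdot,\xi)],$$
where $h(\cdot,\xi)$ and $g$ are non-negative and vanish on $S$.

Set $W=\operatorname{span}S$, $Q=P_{W^\perp}$ and $D=\operatorname{diam}S$. Fix $r_0>0$ such that $S$ contains the ball of $W$ with center $0$ and radius $r_0$. We use two conditions:
$$(\forall v\in W\setminus\{0\})\quad\mathbf E\langle\eta\mid v\rangle^2>0,\tag{ND}$$
$$(\forall s\in S)\quad\operatorname{prox}_{\gamma g}(s+\gamma\eta)\in S\quad\text{almost surely.}\tag{I}$$
The non-degeneracy condition (ND) is void when $S$ is a singleton. The invariance condition (I) is the case $x_0\in S$ of (1.2).

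Under (I), the method started at $s_0\in S$ is a projected random walk on $S$:
$$w_t=s_t+\gamma\eta_t,\qquad s_{t+1}=P_Sw_t,\qquad q_t=\frac{w_t-s_{t+1}}\gamma\in\partial g(s_{t+1}).$$
Note that $\|q_t\|\le\|\eta_t\|$. We write $\mathbf E_s$ when $s_0=s$. Along this walk, define
$$a_t(z)=h(s_t+z,\xi_t),\qquad b_t(z)=g_\gamma(w_t+z)-g_\gamma(w_t)-\langle q_t\mid z\rangle,\qquad\Phi_m=\gamma\sum_{t<m}(a_t+b_t).$$
The functions $a_t$ and $b_t$ are convex and non-negative, vanish at $0$, and have $1/\gamma$-Lipschitz gradients. Expanding the square in $g_\gamma$ gives
$$b_t(z)=\min_v\Big\{g(s_{t+1}+v)-\langle q_t\mid v\rangle+\frac{\|v-z\|^2}{2\gamma}\Big\}.\tag{2.1}$$

The key observation is that the deviation from the walk follows an incremental gradient method on these functions, which do have a common minimizer.

**Lemma 2.1.** *Suppose that (I) holds, let $s_0\in S$, and set $z_t=x_t-s_t$. Then*
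$$\|z_{t+1}\|\le\|x_t-\gamma\nabla K(x_t,\xi_t)-w_t\|\le\|z_t\|,$$
*the sequence $d_S(x_t)$ is non-increasing, and for every $m\ge1$,*
$$\|z_m-z_0\|^2\le2\Phi_m(z_0),\tag{2.2}$$
$$\|z_m\|^2\le\|z_0\|^2-\frac{\Phi_m(z_0)}{2m^2}.\tag{2.3}$$

*Proof.* Set $z_t'=z_t-\gamma\nabla a_t(z_t)$. Then $x_t-\gamma\nabla K(x_t,\xi_t)=w_t+z_t'$ and $z_{t+1}=z_t'-\gamma\nabla b_t(z_t')$. Hence $z_m=v_{2m}$, where
$$v_0=z_0,\qquad v_j=v_{j-1}-\gamma\nabla\ell_j(v_{j-1}),\qquad(\ell_1,\ell_2,\dots)=(a_0,b_0,a_1,b_1,\dots).$$
Each $\ell=\ell_j$ satisfies the standard inequalities
$$\gamma\|\nabla\ell(v)\|^2\le2\ell(v),\qquad\ell(v)+\tfrac\gamma2\|\nabla\ell(v)\|^2\le\langle v\mid\nabla\ell(v)\rangle,\qquad\ell(u)\le2\ell(v)+\tfrac1\gamma\|u-v\|^2.\tag{2.4}$$
Convexity and the first inequality give $\|v_j-v_0\|^2\le\|v_{j-1}-v_0\|^2+2\gamma\ell_j(v_0)$. Summing proves (2.2).

The second inequality gives $\|v_j\|^2\le\|v_{j-1}\|^2-2\gamma\ell_j(v_{j-1})$. This proves the monotonicity claims; for $d_S$, restart the walk at $P_Sx_t$. With $\Delta=\|z_0\|^2-\|z_m\|^2$, we also get
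$$\sum_{j\le2m}\|v_j-v_{j-1}\|^2\le2\gamma\sum_{j\le 2m}\ell_j(v_{j-1})\le\Delta .$$
Thus $\|v_{j-1}-v_0\|^2\le(j-1)\Delta$. The third inequality now yields $\Phi_m(z_0)\le\Delta+m(2m-1)\Delta\le2m^2\Delta$. ∎

**Lemma 2.2.** *Let $V$ be a compact set of unit vectors on which $\mathbf E\langle\eta\mid v\rangle^2>0$. Then there are $c,p,B>0$ such that*
$$(\forall v\in V)\quad\mathbf P\big(\langle\eta\mid v\rangle\le-c,\ \|\eta\|\le B\big)\ge p.\tag{2.5}$$
*Under (I), there are $m,\mu,r>0$ such that $\mathbf E_s[\Phi_m(\delta v)]\ge\mu\delta^2$ for all $s\in S$, $v\in V$ and $\delta\in[0,r]$.*

*Proof.* Since $\eta$ is centered, (2.5) holds at each $v\in V$ with constants depending on $v$. After halving $c$, it holds near $v$. Compactness gives uniform constants.

Take an integer $m>2D/(c\gamma)$. With probability at least $p^m$, the event in (2.5) occurs at every $t<m$. In that case,
$$\sum_{t<m}\langle q_t\mid v\rangle=\sum_{t<m}\langle\eta_t\mid v\rangle+\frac{\langle s_0-s_m\mid v\rangle}\gamma\le-\frac{cm}2,$$
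so some $t<m$ satisfies $\langle q_t\mid v\rangle\le-c/2$ and $\|q_t\|\le B$. For $\theta\in[0,1]$, we have $g(s_{t+1}+\cdot)\ge(1-\theta)\langle q_t\mid\cdot\rangle$. Hence (2.1) gives
$$b_t(\delta v)\ge-\theta\delta\langle q_t\mid v\rangle-\tfrac12\gamma\theta^2\|q_t\|^2\ge\tfrac12\theta c\delta-\tfrac12\gamma\theta^2B^2 .$$
For $\delta\le r=2\gamma B^2/c$, choose $\theta=\delta/r$. This proves the claim with $\mu=p^mc^2/(8B^2)$. ∎

We can now characterize linear convergence.

**Theorem 2.3.** *Suppose that (ND) holds. Then the following are equivalent.*

*(i) The method (1.1) converges linearly.*

*(ii) (I) holds, and there are $m,\mu,r>0$ such that $\mathbf E_s[\Phi_m(z)]\ge\mu\|z\|^2$ for all $s\in S$ and $\|z\|\le r$.*

*In this case, (1.2) holds for every $R$, with suitable $A$ and $\omega$. Suppose, in addition, that $P_W\eta$ has a density on $W$ which is bounded away from zero near the origin. Then the walk has a unique invariant law $\nu$, and (i) is also equivalent to the following.*

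*(iii) (I) holds, and the smoothed objective*
$$\Psi_\gamma(z)=\mathbf E_\nu\big[f(s_0+z)+g_\gamma(w_0+z)-g_\gamma(w_0)\big]$$
*satisfies $\Psi_\gamma(z)\ge\mu\|z\|^2$ near $0$, for some $\mu>0$.*

*Proof.* (ii)⇒(i): By convexity, the inequality in (ii) extends to $\|z\|\le R$ with the constant $\mu'=\mu\min\{1,r/R\}$. Taking $s_0=P_Sx_0$ in (2.3), we obtain
$$\mathbf E[d_S(x_m)^2]\le\Big(1-\frac{\mu'}{2m^2}\Big)d_S(x_0)^2 .$$
Since $d_S(x_t)$ is non-increasing, the Markov property gives (1.2).

(i)⇒(ii): We already know that (I) holds. By (ND), there is $\varepsilon\in\left]0,1\right[$ such that Lemma 2.2 applies to $V=\{v\mid\|v\|=1,\ \|Qv\|\le\varepsilon\}$. Since $\Phi_m$ increases with $m$, it remains to treat $z$ with $\|Qz\|>\varepsilon\|z\|$ and $\|z\|\le R$.

Let $x_0=s+z$, and choose $m$ with $A\omega^m\le\varepsilon^2/4$. Since $Qz_m=Qx_m$,
$$\varepsilon\|z\|\le\|Qz_m\|+\|z_m-z\|\le d_S(x_m)+\|z_m-z\| .$$
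Taking $L^2$ norms and using (1.2) and (2.2), we get $\mathbf E_s[\Phi_m(z)]\ge\varepsilon^2\|z\|^2/8$.

(ii)⇔(iii): Choose $\varepsilon\in\left]0,r_0\right]$ such that the density of $\gamma P_W\eta$ is bounded away from zero on the ball of radius $2\varepsilon$. We have $\|s_{t+1}\|\le\|s_t+\gamma P_W\eta_t\|$. Hence each step achieves $\|s_{t+1}\|\le\max\{\|s_t\|-\varepsilon/2,\varepsilon\}$ with probability bounded away from zero. If $\|s_t\|\le\varepsilon$, the law of $s_{t+1}$ dominates a fixed multiple of Lebesgue measure on the ball of radius $\varepsilon$. Doeblin's condition follows. Therefore $\nu$ exists and is unique, and the total variation distance between $\nu$ and the law of $s_t$ is at most some $\delta_t\to0$, uniformly in $s_0$.

Stationarity gives $\mathbf E_\nu[q_t]=0$, and so
$$\mathbf E_\nu[\Phi_m]=m\gamma\Psi_\gamma.\tag{2.6}$$
Thus (ii) implies (iii). Conversely, since $0\le\gamma(a_t+b_t)(z)\le\|z\|^2$, we have $\mathbf E_s[\Phi_{t+1}(z)]\ge\gamma\Psi_\gamma(z)-\delta_t\|z\|^2$. It suffices to take $t$ large. ∎

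For Gaussian noise along $S$, and more generally in the setting below, the criterion depends neither on the step-size nor on the law of the noise.

**Corollary 2.4.** *Suppose that $\eta$ takes values in $W$ and has a continuous positive density there. Then (1.1) converges linearly if and only if $\operatorname{dom}g\subset S+W^\perp$ and, for some $\mu>0$ and all small $y\in W^\perp$,*
$$\int_W\big[f(P_Sw+y)+g_1(w+y)-g_1(w)\big]e^{-\|w\|^2}dw\ge\mu\|y\|^2 .$$

*Proof.* Since $\eta$ has full support in $W$, (I) means that $N_S(s)\cap W\subset\partial g(s)$ for all $s\in S$. This is equivalent to $g\ge\iota_S\circ P_W$, that is, to $\operatorname{dom}g\subset S+W^\perp$. Assume that it holds.

Suppose that $z_n\to0$ and $\Psi_\gamma(z_n)=o(\|z_n\|^2)$. Applying Lemma 2.2 to the sets $\{v\mid\|v\|=1,\ \|P_Wv\|\ge\varepsilon\}$ and using (2.6), we get $\|P_Wz_n\|=o(\|z_n\|)$. The last inequality in (2.4) then gives $\Psi_\gamma(Qz_n)=o(\|Qz_n\|^2)$. It therefore suffices to test (iii) on $W^\perp$.

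For $w\in W$ and $y\in W^\perp$, set $\chi_\gamma(w,y)=f(P_Sw+y)+g_\gamma(w+y)-g_\gamma(w)$. Then $\Psi_\gamma(y)=\mathbf E_\nu[\chi_\gamma(w_0,y)]$. The ratio $\chi_\gamma/\|y\|^2$ is non-negative and bounded, and the law of $w_0$ is equivalent to Lebesgue measure on $W$. Hence (iii) fails if and only if $\chi_\gamma(\cdot,y_n)/\|y_n\|^2\to0$ almost everywhere, for some $y_n\to0$. The stated inequality fails under the same condition on $\chi_1$.

By (2.1), $\chi_\gamma(s+\gamma q,y)$ and $\chi_1(s+q,y)$ agree up to a factor $\max\{\gamma,1/\gamma\}$ for $q\in N_S(s)\cap W$. The map $s+\gamma q\mapsto s+q$ is a bi-Lipschitz bijection of $W$, so the two conditions coincide. ∎

**Remark 2.5.** Noise can replace (QG) only if it acts along $S$. Indeed, suppose that (1.2) holds and $P_W\eta=0$. Then $s_t\equiv s_0$ and $q_t=\eta_t$, so (2.1) gives $\mathbf E[\Phi_m(z_0)]\le m\gamma F(x_0)$. If $A\omega^m\le1/4$, then (2.2) yields $d_S(x_0)^2\le8m\gamma F(x_0)$. This covers every differentiable $g$, for which (I) forces $S+\gamma\eta\subset S$ and hence $\eta=0$.

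We turn to the speed of convergence. Under (I), set
$$\alpha_t=\limsup_{d_S(x_0)\downarrow0}\frac{\mathbf E[d_S(x_t)^2]}{d_S(x_0)^2},\qquad\rho(\gamma)=\lim_{t\to\infty}\frac{-\log\alpha_t}t=\sup_{t\ge1}\frac{-\log\alpha_t}t\in[0,+\infty].$$
The limit exists and equals the supremum because $(\alpha_t)$ is submultiplicative, by Lemma 2.1. Linear convergence means that $\rho(\gamma)>0$, and every $\omega$ in (1.2) satisfies $\omega\ge e^{-\rho(\gamma)}$.

Suppose that $W\neq\{0\}$ and that (ND) holds. Let $\Sigma$ be the covariance of $P_W\eta$, and let $\lambda_1$ be the smallest Dirichlet eigenvalue of $-\frac12\operatorname{tr}(\Sigma\nabla^2)$ on $\operatorname{ri}S$. Set $X_j=\gamma\sum_{i<j}P_W\eta_i$. We need a classical small deviation estimate (*cf.* [12]).

**Lemma 2.6.** *Let $\varepsilon>0$. For every sufficiently small $\gamma$, and then for every sufficiently large $t$,*
$$\mathbf P(X_j\in\operatorname{ri}S\ \ \forall j\le t)\ge e^{-(\lambda_1+\varepsilon)\gamma^2t},\qquad\sup_{s\in S}\mathbf P(s+X_j\in S\ \ \forall j\le t)\le e^{-(\lambda_1-\varepsilon)\gamma^2t}.$$

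*Proof.* Let $Z$ be a Brownian motion in $W$ with covariance $\Sigma$, and let $U$ be the open ball of $W$ with center $0$ and radius $r_0/2$. Consider
$$\inf_{s\in\overline U}\mathbf P(s+Z_{[0,\tau]}\subset\operatorname{ri}S,\ s+Z_\tau\in U)\qquad\text{and}\qquad\sup_{s\in S}\mathbf P(s+Z_{[0,\tau]}\subset S).$$
Both equal $e^{-\lambda_1\tau+o(\tau)}$ as $\tau\to\infty$, by the eigenfunction expansion of the Dirichlet heat kernel on $\operatorname{ri}S$ and on its dilations.

The first event is open in path space and the second is closed. Fix a large $\tau$ and apply Donsker's theorem along convergent sequences of starting points. As $\gamma\to0$, the first quantity is an asymptotic lower bound, and the second an asymptotic upper bound, for its analogue over $\lfloor\tau/\gamma^2\rfloor$ steps of $X$. The Markov property over blocks of this length gives the result. ∎

To state the gap theorem, define
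$$\psi(x,\xi)=\min_v\big\{g(v)-\langle Q\eta\mid v\rangle+\tfrac12\|v-x\|^2\big\},\qquad G=f+\mathbf E[\psi(\cdot,\xi)].$$
The following transversal growth condition does not involve $\gamma$:
$$(\exists\mu>0)\quad G(y)\ge\mu\|y\|^2\quad\text{for all small }y\in W^\perp.\tag{TG}$$

**Theorem 2.7.** *Suppose that $S$ is not a singleton, that (ND) holds, that $\|\eta\|\le B$ almost surely, and that (I) holds for all small $\gamma$.*

*(i) If (TG) holds, then $\liminf_{\gamma\to0}\rho(\gamma)/\gamma>0$.*

*(ii) If (TG) fails, then $\limsup_{\gamma\to0}\rho(\gamma)/\gamma^2\le\lambda_1$.*

*(iii) (TG) implies (QG). The converse holds if $\eta\in W$ almost surely.*

*In particular, without quadratic growth, $\rho(\gamma)\le(\lambda_1+o(1))\gamma^2$.*

*Proof.* Let $\gamma\le\min\{1,r_0/B\}$ be small. Call the step $t$ *free* if $P_Ww_t\in S$; then $q_t=Q\eta_t$. A step from $0$ is free, so $g\ge\langle Q\eta\mid\cdot\rangle$ almost surely. Hence $\psi(\cdot,\xi)$ is convex and non-negative, and it vanishes on $S$. By (2.1), at a free step,
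$$\gamma b_t(z)\le\psi(s_{t+1}+z,\xi_t)\le b_t(z).\tag{2.7}$$

Let $\ell\ge0$ be any convex function vanishing on $S$, and set $\theta_0=r_0/(r_0+D+1)$. Then
$$\ell(\theta_0y)\le\ell(u+y)\qquad(u\in W,\ \|u\|\le D+1),\tag{2.8}$$
$$\ell(s+\theta y)\le\ell(y)\qquad(0<\theta<1,\ s\in(1-\theta)S).\tag{2.9}$$
Indeed, in both cases the point on the left is a convex combination of the point on the right and a point of $S$. Finally, by (2.5), there are $c,p>0$ such that $\mathbf P(\langle\eta\mid v\rangle\ge c)\ge p$ for every unit vector $v\in W$.

(i): Set $m=\lceil1/\gamma\rceil$. Call $s\in S$ *deep* if $S$ contains the ball of $W$ with center $s$ and radius $2\gamma B$. Let $N$ be the number of $t<m$ for which $s_t$ is not deep. We first show that $\mathbf E_s[N]=O(\gamma^{-1/2})$, uniformly in $s$.

The reflections $u_t=P_Wq_t\in N_S(s_{t+1})$ are controlled by an interior ball argument, as in [16]. The set $S$ contains the ball of $W$ with center $o=(1-\sqrt\gamma)s_0$ and radius $\sqrt\gamma\,r_0$. Hence $\langle u_t\mid s_{t+1}-o\rangle\ge\sqrt\gamma\,r_0\|u_t\|$, and
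$$\|s_t+\gamma P_W\eta_t-o\|^2=\|s_{t+1}+\gamma u_t-o\|^2\ge\|s_{t+1}-o\|^2+2\gamma^{3/2}r_0\|u_t\| .$$
Taking expectations and summing, we obtain
$$\sum_{t<2m}\mathbf E\|u_t\|\le\frac{D^2+4B^2}{2r_0\sqrt\gamma}.\tag{2.10}$$

If $s_t$ is not deep, there is a unit vector $v\in W$ with $\langle s-s_t\mid v\rangle\le2\gamma B$ for all $s\in S$. Set $j=\lceil(2B+1)/c\rceil$. With conditional probability at least $p^j$, we have $\langle\eta_i\mid v\rangle\ge c$ for $t\le i<t+j$, and then
$$\sum_{i=t}^{t+j-1}\|u_i\|\ge\sum_{i=t}^{t+j-1}\langle u_i\mid v\rangle\ge cj-2B\ge1 .$$
Thus $p^j\mathbf E[N]\le j\sum_{i<2m}\mathbf E\|u_i\|$ as soon as $m\ge j$, and the claim follows from (2.10). In particular, for small $\gamma$, the event $H=\{N\le m/2\}$ has probability at least $1/2$.

Now write $d_t=d_S(x_t)$, let $d_0\le\gamma B$ be small, and take $s_0=P_Sx_0$. Then $\|z_t\|\le\gamma B$. If $s_t$ is deep, then $P_Wx_t\in S$, $d_t=\|Qx_t\|$, and a step from $P_Wx_t$ is free. Apply (2.3) to one step of the walk restarted at $P_Wx_t$. By (2.7), (2.8) and (TG),
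$$\mathbf E_{\xi_t}[d_{t+1}^2]\le d_t^2-\tfrac\gamma2G(\theta_0Qx_t)\le(1-c_1\gamma)d_t^2,\qquad c_1=\tfrac12\mu\theta_0^2 .$$
At all other times, $d_{t+1}\le d_t$. Summing, and using $d_m\le d_t\le d_0$, we get
$$\mathbf E[d_m^2]\le d_0^2-\tfrac{c_1}2\mathbf E[1_Hd_m^2]\le d_0^2-\tfrac{c_1}2\big(\mathbf E[d_m^2]-\tfrac12d_0^2\big).$$
Hence $\alpha_m\le(4+c_1)/(4+2c_1)$. Since $m\le2/\gamma$, this proves (i).

(ii): There are non-zero $y_n\in W^\perp$ with $y_n\to0$ and $G(y_n)=o(\|y_n\|^2)$. Fix $t$ and $\theta\in\left]0,1\right[$, and take $s_0=0$ and $x_0=\theta y_n$. Let $H$ be the event that $X_j\in(1-\theta)S$ for all $j\le t$. On $H$, the first $t$ steps are free and $s_j=X_j$. By (2.2), (2.7) and (2.9),
$$\mathbf E\big[1_H\|z_t-z_0\|^2\big]\le2\sum_{j<t}\mathbf E\big[h(y_n,\xi_j)+\psi(y_n,\xi_j)\big]=2tG(y_n)=o(\|z_0\|^2).$$
Moreover, $d_S(x_0)=\|z_0\|$ and $d_S(x_t)\ge\|Qz_t\|\ge\|z_0\|-\|z_t-z_0\|$. Therefore $\alpha_t\ge\mathbf P(H)$. Letting $\theta\downarrow0$ gives $\alpha_t\ge\mathbf P(X_j\in\operatorname{ri}S\ \forall j\le t)$, and Lemma 2.6 applies.

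(iii): Assume (TG), and let $x=u+y$ be close to $S$, with $u\in W$ and $y\in W^\perp$. Taking $v=x$ in the definition of $\psi$ shows that $G\le F$. Hence (2.8) gives $\mu\theta_0^2\|y\|^2\le F(x)$.

If $u\notin S$, set $s_0=P_Su$ and $v=(u-s_0)/\|u-s_0\|$. With positive probability, $\langle q_0\mid v\rangle\ge\langle\eta_0\mid v\rangle\ge c$, and then
$$F(x)\ge g(x)\ge\langle q_0\mid x-s_1\rangle\ge c\,d_S(u)-B\|y\|-\gamma B^2 .$$
Letting $\gamma\to0$, we get $c\,d_S(u)\le F(x)+B\|y\|$. This also holds for $u\in S$. Thus $d_S(x)=O(\sqrt{F(x)})$ when $F(x)\le1$, which proves (QG).

Conversely, assume (QG) and $Q\eta=0$. For small $y\in W^\perp$, set $v=\operatorname{prox}_gy$. Then $\|v\|\le\|y\|$ and $G(y)=f(y)+g(v)+\frac12\|v-y\|^2$. Since $f(v)\le2f(y)+L\|v-y\|^2$, we have $F(v)=O(G(y))$. Hence $\|y\|\le d_S(v)+\|v-y\|=O(\sqrt{G(y)})$. ∎

## 3 Special instances of noise-induced convergence

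We begin with curved constraints, for which invariance alone is sufficient. A compact convex set $C$ is *strongly convex with radius $R$* if
$$(\forall x,\bar x\in C)(\forall n\in N_C(\bar x))\quad\langle n\mid x-\bar x\rangle\le-\frac{\|n\|}{2R}\|x-\bar x\|^2 .$$
Such a set lies in a ball of radius $R$. Its projection is known to contract strictly at exterior points [1].

**Proposition 3.1.** *Let $g=\iota_C$, where $C$ is strongly convex with radius $R$. Suppose that $S$ is not a singleton, that (I) holds, and that $\gamma\|\eta\|\le R$ almost surely. Set $\sigma^2=\mathbf E\|\eta\|^2$. Then, for every $x_0$,*
$$(\forall t\in\mathbb N)\quad\mathbf E[d_S(x_t)^2]\le\frac76\Big(1-\frac{\gamma^2\sigma^2}{7R^2}\Big)^td_S(x_0)^2 .$$

*Proof.* For distinct $s,s'\in S$, the vector $-\nabla f(s)\in N_C(s)$ is orthogonal to $s'-s$. It is therefore zero, and the normalization leaves $g$ unchanged.

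Take $s_0=P_Sx_0$, and set $\delta=d_C(w_t)\le R$ and $v=x_t-\gamma\nabla K(x_t,\xi_t)$. We have
$$\langle v-x_{t+1}\mid z_{t+1}\rangle\ge0,\qquad\langle w_t-s_{t+1}\mid z_{t+1}\rangle\le-\frac\delta{2R}\|z_{t+1}\|^2 .$$
Subtracting gives $(1+\delta/(2R))\|z_{t+1}\|\le\|v-w_t\|\le\|z_t\|$. Hence $(1+\delta/R)\|z_{t+1}\|^2\le\|z_t\|^2$.

Let $o$ be the center of a ball of radius $R$ containing $C$, and set $U(x)=7R^2-\|x-o\|^2$. Then $U(w_t)\ge3R^2$, and
$$U(s_{t+1})\le U(w_t)+3R\delta\le(1+\delta/R)\,U(w_t).$$
Consequently,
$$\mathbf E_{\xi_t}\big[U(s_{t+1})\|z_{t+1}\|^2\big]\le\mathbf E_{\xi_t}[U(w_t)]\,\|z_t\|^2=\big(U(s_t)-\gamma^2\sigma^2\big)\|z_t\|^2 .$$
Since $6R^2\le U\le7R^2$ on $C$, the result follows. ∎

For the instance (1.3), Proposition 3.1 and Theorem 2.7 give $\gamma^2/7\le\rho(\gamma)\le(\pi^2/8+o(1))\gamma^2$.

In the remaining instances, we write $x=(u,y)\in\mathbb R^{d-1}\times\mathbb R$ and identify $W$ with $\mathbb R^{d-1}$. We take $\gamma\le1$, a flat function $\varphi$, and
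$$K(x,\xi)=\varphi(y)-\langle\eta\mid u\rangle,\qquad g=\iota_C,\tag{3.1}$$
where $\eta=\xi$ takes values in $W$. The next result shows that the constant in Theorem 2.7(ii) is attained for every shape of $S$ and every admissible noise law in $W$.

**Proposition 3.2.** *Let $S\subset\mathbb R^{d-1}$ be a convex body with $0$ in its interior, and let $\eta$ be bounded and centered, with non-singular covariance. For (3.1) with $C=\operatorname{conv}(S\cup\{\pm e_d\})$, the solution set is $S$, (QG) fails, and $\rho(\gamma)/\gamma^2\to\lambda_1$ as $\gamma\to0$.*

*Proof.* The first two claims follow from $C\cap W=S$ and $F(0,y)=\varphi(y)$ for $|y|\le1$. Let $w\in W$ and $s=P_Sw$. Then $\langle w-s\mid s\rangle\ge r_0d_S(w)$. Testing the projection inequality on $S$ and on $\pm e_d$, we obtain
$$|y|\le r_0d_S(w)\quad\Longrightarrow\quad P_C(w,y)=(s,0).\tag{3.2}$$
The case $y=0$ gives (I), so Theorem 2.7 provides the upper bound.

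Let $\varepsilon=d_S(x_0)$, $s_0=P_Sx_0$ and $M=1+1/r_0$. By Lemma 2.1, the point projected at step $j$ is within $\varepsilon$ of $w_j$. By (3.2), $d_S(w_j)\ge M\varepsilon$ then implies $x_{j+1}\in S$. Hence $x_t\notin S$ forces $\|w_j-s_{j+1}\|<M\varepsilon$ for all $j<t$. It follows that
$$\mathbf E[d_S(x_t)^2]\le\varepsilon^2\,\mathbf P\big(d_S(s_0+X_j)\le Mt\varepsilon\ \ \forall j\le t\big).$$
By the compactness of $S$ and Fatou's lemma, $\alpha_t\le\sup_{s\in S}\mathbf P(s+X_j\in S\ \forall j\le t)$. Lemma 2.6 gives the lower bound. ∎

Finally, we show that there is no further gap. In the next instance, the objective, the constraint and the four summands are fixed, and only the sampling probabilities vary.

**Theorem 3.3.** *Let $C=\{(u,y)\in[0,1]^2\times\mathbb R\mid y^2\le u^1+u^2\}$ and $r\in\left]-1,1\right[$. Let $\eta$ take each of the values $\pm(1,1)$ with probability $(1+r)/4$, and each of the values $\pm(1,-1)$ with probability $(1-r)/4$. Then, for (3.1), there are $c,M>0$ such that for all small $\gamma$,*
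$$c\,\gamma^{1+\kappa}\le\rho(\gamma)\le M\gamma^{1+\kappa},\qquad\kappa=\frac\pi{\arccos(-r)} .$$
*As $r$ varies, $1+\kappa$ takes every value in $\left]2,+\infty\right[$.*

*Proof.* Here $S=[0,1]^2\times\{0\}=P_WC$, so (I) holds. We keep these coordinates, since Lemma 2.1 is invariant under translations. The constants $c$ and $M$ may change from line to line.

*Step 1: reduction to the corner.* Set $\Lambda(w)=\max\{0,-\max_iw^i\}$. Let $(u^+,y^+)=P_C(w,y)$ with $0<|y|<1$. The optimality conditions provide $\lambda\ge0$ such that
$$y^+=\frac y{1+2\lambda},\qquad u^+=P_{[0,1]^2}\big(w+(\lambda,\lambda)\big),$$
and the quadratic constraint is active if $\lambda>0$. Since $y^+\neq0$, we have $u^+\ne0$, so $\lambda\ge\Lambda(w)$. If $\lambda>0$, both coordinates of $u^+$ are at most $y^2<1$, so $\max_iw^i+\lambda\le y^2$. Hence
$$\Lambda(w)\le\lambda\le\Lambda(w)+y^2 .$$

The function $\Lambda$ is 1-Lipschitz, and $\varphi'(y)=o(y)$ because $0\le y\varphi'(y)\le\varphi(2y)$. Take $s_0=P_Sx_0$ and write $\Lambda_j=\Lambda(w_j)$. For fixed $t\ge1$, Lemma 2.1 gives
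$$d_S(x_t)=|y_t|=(1+o(1))\,|y_0|\prod_{j<t}(1+2\Lambda_j)^{-1},$$
uniformly as $d_S(x_0)\to0$. We have $|y_0|\le d_S(x_0)$, with equality when $u_0\in[0,1]^2$. The walk is coordinatewise non-decreasing in $s_0$, and $\Lambda$ is non-increasing. Therefore
$$\alpha_t=\mathbf E_{(1,1)}\Big[\prod_{j<t}(1+2\Lambda_j)^{-2}\Big].\tag{3.3}$$
From now on, $s_0=(1,1)$. Note that
$$\gamma\,1_{\{s_j=0,\ \eta_j=(-1,-1)\}}\le\Lambda_j\le\gamma\,1_{\{s_{j+1}=0\}}.\tag{3.4}$$

*Step 2: the probability of the corner.* Set $N=\lceil1/\gamma\rceil$. We claim that
$$\mathbf P(s_t=0)\le MN^{-\kappa}\ \text{ for all }t,\qquad\mathbf P(s_t=0)\ge cN^{-\kappa}\ \text{ for }t\ge N^2.\tag{3.5}$$
We use Siegmund's duality [15]. For $a\in[0,1[$, we have $s_t^i\le a$ if and only if $s_{t-1}^i\le a-\gamma\eta_{t-1}^i$. Set $Y_j=-(\eta_{t-1}+\dots+\eta_{t-j})$, and continue $Y$ beyond time $t$ with independent steps. Iterating from $a=0$ shows that $s_t^i=0$ if and only if $Y^i$ reaches $N$ before $-1$, and does so within $t$ steps.

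The steps of $Y$ have the law of $\eta$. They are bounded and centered, with unit variances and correlation $r$, and they equal $(1,1)$ with positive probability. Let $\tau$ be the exit time of $(1,1)+Y$ from the open quadrant, that is, the first time a coordinate of $Y$ equals $-1$. By [6, Theorems 1 and 3, Example 2],
$$\mathbf P(\tau>n)\sim c_0\,n^{-\kappa/2}\quad\text{with }c_0>0,$$
and the law of $Y_n/\sqrt n$ given $\tau>n$ converges weakly to a law with positive density on the open quadrant. The lower bound in (3.5) follows from the event $\{\tau>N^2,\ \min_iY^i_{N^2}\ge N\}$.

For the upper bound, let $T_N$ be the first time that $\max_iY^i=N$, and set $\beta(N)=\mathbf P(T_N<\tau)$. Then $\mathbf P(s_t=0)\le\beta(N)$. If $T_{2N}<\tau\le\varepsilon N^2$, then $T_N<\tau$, and some coordinate gains $N$ within $\varepsilon N^2$ steps after $T_N$. The strong Markov property and Hoeffding's maximal inequality give
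$$\beta(2N)\le\mathbf P(\tau>\varepsilon N^2)+2e^{-1/(2\varepsilon)}\beta(N).$$
Choose $\varepsilon$ with $2e^{-1/(2\varepsilon)}\le2^{-\kappa-1}$. By induction, $2^{n\kappa}\beta(2^n)$ is bounded. Since $\beta$ is non-increasing, (3.5) follows.

*Step 3: the rate.* By (3.3), Jensen's inequality, (3.4) and (3.5),
$$-\log\alpha_t\le4\sum_{j<t}\mathbf E[\Lambda_j]\le Mt\gamma^{1+\kappa}.$$
This is the upper bound on $\rho(\gamma)$.

For the lower bound, set $m=2N^2$ and $V=\sum_{j<m}\Lambda_j$. By (3.4) and (3.5), $\mathbf E[V]\ge cm\gamma^{1+\kappa}$. With $o=(\frac12,\frac12)$, we have
$$\Lambda_j\le d_S(w_j)\le\|w_j-o\|^2-\|s_{j+1}-o\|^2 .$$
Hence, from any starting point, the expected sum of $m$ consecutive $\Lambda_j$ is at most $\frac12+2m\gamma^2\le17$. Since $\Lambda_j\le1$, the Markov property gives
$$\mathbf E[V^2]\le2\sum_{j<m}\mathbf E\Big[\Lambda_j\sum_{j\le i<m}\Lambda_i\Big]\le36\,\mathbf E[V].$$
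Using $(1+2a)^{-2}\le e^{-a/36}$ on $[0,1]$, and $e^{-a}\le1-a+a^2/2$ for $a\geq0$, we obtain
$$\alpha_m\le\mathbf E[e^{-V/36}]\le1-\tfrac1{72}\mathbf E[V].$$
Therefore $\rho(\gamma)\ge\mathbf E[V]/(72m)\ge c\gamma^{1+\kappa}$. ∎

## 4 Conclusions

A growth condition on the stochastic gradients is necessary for contraction towards a fixed solution [5], and an error bound is necessary when the random maps share a fixed point [7]. For convergence to the solution set, the growth condition and quadratic growth can fail together. The noise then drives the iterates against the constraint, and the projections supply the missing contraction.

Under the assumptions of Theorem 2.7, a rate of order $\gamma^a$ is impossible for $1<a<2$, while every $a\ge2$ occurs. Without quadratic growth, the best possible rate is $(\lambda_1+o(1))\gamma^2$. The effect requires the invariance condition (I), which is restrictive. Our characterization does not cover unbounded solution sets, or noise that excites only some of the directions along $S$.
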